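\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crr}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bE}{\mathbf E}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\m}{\mathfrak m}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Av}{Av}

\title{On Gleason's theorem for physically independent partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a normal state $\rho$ on $B(H)$, with $H$ separable and infinite-dimensional. Two partitions of the identity are physically independent if they commute and are independent under $\rho$. We ask what remains of Gleason's theorem when the probabilities assigned to the outcomes of a partition are only required to stay unchanged when a physically independent partition is joined to it. For finite partitions into projections of infinite rank, and with no regularity assumed, every such assignment is uniquely the sum of a positive functional and a mixture of generalised power rules other than $\rho$. If the assignment is continuous on three-element partitions, the functional is normal and only the rules $\rho(P_i)^\alpha/\sum_j\rho(P_j)^\alpha$ occur. Consistency with one suitable refinement then forces the Born rule. The same holds for all finite partitions in a von Neumann algebra without minimal projections and without a summand of type $\mathrm I_2$. For the normalised trace in dimension $n\ge2$, the condition forces the Born rule on orthonormal bases exactly when $n$ is composite and $n\ne4$.
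\end{abstract}

\maketitle

\section{Preliminaries and main results}\label{sec:prelim}

We fix a von Neumann algebra $M$, together with a class of \textbf{large} projections, in one of two ways:
\begin{enumerate}
\item[(a)] $M=B(H)$ for a separable infinite-dimensional complex Hilbert space $H$, and large means of infinite rank;
\item[(b)] $M$ has no minimal projections and no direct summand of type $\mathrm I_2$, and large means nonzero.
\end{enumerate}
Case (a) is the setting of Paszkiewicz and Sobieszek \cite{PS2}. Case (b) includes $L^\infty[0,1]$ and all factors of types II and III. We also fix a normal state $\rho$ on $M$, not necessarily faithful, and call $\rho(P)$ the \textbf{weight} of a projection $P$.

A \textbf{partition} is a finite set $\bP=\{P_1,\dots,P_m\}$ of large projections, its cells, with sum $1$. The cells are numbered only for convenience, and $p=(p_1,\dots,p_m)$ denotes their weights. A finite family of projections is \textbf{compatible} if its members commute and every nonzero element of the boolean algebra they generate is large. Following \cite{PS2}, we call partitions $\bP$, $\bQ$ \textbf{physically independent}, $\bP\perp\bQ$, if they are compatible and $\rho(P_iQ_j)=\rho(P_i)\rho(Q_j)$ for all $i,j$. The nonzero products $P_iQ_j$ then form a partition $\bP\cdot\bQ$.

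The paper \cite{PS2} describes the bounded continuous real functions of partitions that are additive on physically independent pairs. It deduces the description from Gleason's theorem, whose own hypothesis concerns all commuting pairs. We ask what Gleason's theorem becomes when that hypothesis, too, is confined to physically independent pairs.

\begin{df}\label{df:rule}
A \textbf{rule} $\pi$ assigns to each partition $\bP$ a probability distribution $\pi(\,\cdot\mid\bP)$ on its cells, in such a way that
\begin{equation}\label{eq:rule}
\pi(P_i\mid\bP)=\sum_{j:\,P_iQ_j\neq0}\pi(P_iQ_j\mid\bP\cdot\bQ)\qquad\text{whenever }\bP\perp\bQ .
\end{equation}
\end{df}

We also write $\pi_i(\bP)$ for $\pi(P_i\mid\bP)$. The probability of a projection may depend on the whole partition in which it occurs. Condition \eqref{eq:rule} says only that it is not affected by an additional measurement which is uncorrelated with the first in the state $\rho$.

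Every state $\omega$ gives a \textbf{Born rule} $\pi_i(\bP)=\omega(P_i)$. For every $\alpha\in\R$ there is also the \textbf{power rule} $\pi_i(\bP)=p_i^\alpha/\sum_jp_j^\alpha$, where we always put $0^\alpha=0$. Since no regularity is assumed, we need a compactification of this second family. Let $X$ be the set of functions $\chi:(0,\infty)\to[0,\infty]$ such that
\[
\chi(1/x)=1/\chi(x),\qquad \chi(xy)=\chi(x)\chi(y)\quad\text{unless }\{\chi(x),\chi(y)\}=\{0,\infty\}.
\]
These conditions are closed, so $X$ is compact under pointwise convergence. It contains the functions $x^\alpha$, in particular $\id(x)=x$. For $\chi\in X$ and a distribution $p$ put
\begin{equation}\label{eq:escort}
e_i^\chi(p)=\Big(\sum_{j:\,p_j>0}\chi(p_j/p_i)\Big)^{-1}\quad\text{if }p_i>0,\qquad e_i^\chi(p)=0\quad\text{if }p_i=0.
\end{equation}
This is a continuous function of $\chi$, and $\chi(x)=x^\alpha$ gives the power rule. Our main result is that all rules are built from these examples.

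\begin{thm}\label{thm:main}
In cases {\rm(a)} and {\rm(b)} the rules are exactly the functions
\begin{equation}\label{eq:main}
\pi(P_i\mid\bP)=\omega(P_i)+\int_X e_i^\chi\big(\rho(P_1),\dots,\rho(P_m)\big)\,\nu(d\chi),
\end{equation}
where $\omega$ is a positive linear functional on $M$, $\nu$ is a positive Radon measure on $X$ with $\nu\{\id\}=0$, and $\omega(1)+\nu(X)=1$. The rule determines $\omega$ and $\nu$ uniquely.
\end{thm}

In particular, the other cells of $\bP$ can influence the probability of $P_i$ only through their weights.

\begin{df}\label{df:cont}
A rule is \textbf{continuous} if $\pi_i(\bP^n)\to\pi_i(\bP)$ whenever $\bP,\bP^1,\bP^2,\dots$ are mutually commuting three-element partitions with positive weights such that $\rho(|P^n_j-P_j|)\to0$ for $j=1,2,3$.
\end{df}

\begin{thm}\label{thm:cont}
In cases {\rm(a)} and {\rm(b)} the continuous rules are exactly the functions
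\begin{equation}\label{eq:cont}
\pi(P_i\mid\bP)=\omega(P_i)+\int_\R\frac{\rho(P_i)^\alpha}{\sum_j\rho(P_j)^\alpha}\,\nu(d\alpha),
\end{equation}
where $\omega$ is a normal positive functional vanishing on projections of weight zero, $\nu$ is a positive Borel measure on $\R$ with $\nu\{1\}=0$, and $\omega(1)+\nu(\R)=1$. The pair $(\omega,\nu)$ is unique.
\end{thm}

For continuous rules, the part of Gleason's hypothesis that we have discarded can therefore be replaced by one linear equation.

\begin{crr}\label{crr:seven}
In cases {\rm(a)} and {\rm(b)}, fix one partition $\bR=\{R_1,\dots,R_7\}$ with equal weights, and let $\bP$ have the cells $P_1=R_1$, $P_2=R_2+R_3$, $P_3=R_4+\dots+R_7$. For a continuous rule $\pi$ put
\[
d_i=\pi(P_i\mid\bP)-\sum_{R_j\le P_i}\pi(R_j\mid\bR).
\]
Then $4d_1-4d_2+d_3\ge0$. Equality holds if and only if $\pi$ is, on all partitions, the Born rule of a normal state.
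\end{crr}

The proof rests on Gleason's theorem \cite{G}, in the form for signed measures due to Bunce and Wright.

\begin{thm}[\cite{BW}]\label{thm:BW}
Let $N$ be a von Neumann algebra with no direct summand of type $\mathrm I_2$. Every bounded real function on the projections of $N$ that is additive on orthogonal pairs extends to a bounded hermitian linear functional on $N$.
\end{thm}

The closest earlier result is that of Sandomirskiy, Sung, Tamuz and Wincelberg \cite{SSTW} on stochastic choice. In our language, it shows that a rule which is assumed to be a continuous function of the weights alone is a mixture of power rules. Our task is to determine how a rule can depend on the projections themselves.

Section~\ref{sec:conn} proves a connectedness property of partitions with given weights. In Section~\ref{sec:descr} we use it to separate a linear functional from a function of the weights, show that both parts can be made positive, and prove the results above. Section~\ref{sec:remarks} discusses the assumptions, treats the trace in finite dimension, and compares the results with earlier work.

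\section{Connectedness of the space of partitions with given weights}\label{sec:conn}

A finite distribution $p$ is \textbf{positive} if all $p_i>0$. A \textbf{$p$-partition} is a numbered partition with $\rho(P_i)=p_i$. A \textbf{chain} is a finite sequence of partitions in which any two consecutive terms are compatible.

\begin{thm}\label{thm:conn}
In cases {\rm(a)} and {\rm(b)}, for any positive distribution $p$, any two $p$-partitions are joined by a chain of $p$-partitions.
\end{thm}

In case (a) this is a variant of the connectedness of boolean structures in \cite[Section~2]{PS2}, and we borrow the dilation used there. We first join partitions with small cells, paying no attention to exact weights, and restore the weights afterwards. We start with a way of dividing projections.

\begin{lem}\label{lem:arcs}
Let $P$ be large, with $\rho(P)>0$. There are increasing projections $(E_t)_{0\le t\le1}$ with $E_0=0$, $E_1=P$, such that $E_t-E_s$ is large and has weight $(t-s)\rho(P)$ for $s<t$.
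\end{lem}

\begin{proof}
In case (a) we argue as in \cite[Lemma~1]{PS2}. Compress the density operator of $\rho$ to $PH$, and identify $PH$ with $L^2[0,1]$ so that an eigenbasis of the compression becomes $(e^{2\pi ikx})_{k\in\mathbb Z}$. Let $E_t$ be multiplication by $1_{[0,t)}$.

In case (b) take a maximal abelian subalgebra of $PMP$. It has no minimal projections, since these would be minimal in $M$. The normal functional $\rho$ is thus an atomless measure on it, and the assertion is classical.
\end{proof}

We use this lemma in two ways. First, let $\mathcal A$ be the boolean algebra generated by a compatible family, let $Y\in\mathcal A$ have positive weight, and let $q$ be a positive distribution. Divide each atom of positive weight below $Y$ in the proportions $q$, and assign the atoms of weight zero to the first part. We get $Y=\sum_jY_j$, where $\mathcal A\cup\{Y_j\}_j$ is compatible and
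\[
\rho(AY_j)=q_j\rho(AY)\qquad\text{for }A\in\mathcal A.
\]
We call this \textbf{splitting} $Y$ in the proportions $q$ over the given family.

Secondly, the increments of $(E_t)$ assign additively to each half-open arc $J\subset\R/\mathbb Z$ a projection $E^P(J)$ of weight $|J|\rho(P)$. Fix a translation-invariant mean $\Av$ on the space of all bounded functions on the abelian group $\R/\mathbb Z$. For every bounded hermitian functional $\lambda$ on $M$,
\begin{equation}\label{eq:av}
\Av_x\lambda\big(E^P[x,x+t)\big)=t\lambda(P),\qquad 0<t\le1,
\end{equation}
because the left side is a bounded additive function of $t$.

\begin{rmk}\label{rmk:orth}
In case {\rm(a)}, any finitely many large projections, repetitions allowed, dominate mutually orthogonal large projections. These can be taken orthogonal to a given projection of finite rank.
\end{rmk}

Indeed, choose unit vectors from the given ranges in cyclic order. Each new vector has to satisfy only finitely many orthogonality conditions.

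Call a partition \textbf{$\varepsilon$-fine} if all its weights are at most $\varepsilon$.

\begin{lem}\label{lem:fine}
For $0<\varepsilon<1$, any two $\varepsilon$-fine partitions $\bP,\bP'$ are joined by a chain of $\varepsilon$-fine partitions.
\end{lem}

\begin{proof}
\emph{Case} (a). Put $\delta=\varepsilon/4$. Passing to refinements, we assume that $\bP$ and $\bP'$ are $\delta$-fine.

We first arrange a common cell. Choose a finite-rank projection $F$ with $\rho(F^\perp)\le\delta$. Replacing its range by the span of the spaces $P_iFH$, we make it commute with $\bP$. By Remark~\ref{rmk:orth} there are mutually orthogonal large projections $G_i,G_i'\le P_i$ and $E,E'\le P_1'$, all orthogonal to $F$. Set
\[
C_i=P_iF+G_i\quad(1\le i\le m),\qquad C_0=1-\sum_{i\ge1}C_i.
\]
Then $C_i\le P_i$, $C_0\le F^\perp$ and $C_0P_i\ge G_i'$. So $\{C_0,\dots,C_m\}$ is a $\delta$-fine partition compatible with $\bP$. Both $C_0$ and $P_1'$ dominate $E+E'$, so $E$ can be cut off from each of them, leaving a large remainder. We may therefore assume that $\bP$ and $\bP'$ are $\delta$-fine and share a cell $E$.

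Let $k\ge1/\delta$, let $u_1,\dots,u_k$ be the standard basis of $\C^k$, and put $v=k^{-1/2}\sum_lu_l$. A hat denotes the projection onto a vector. Since $E$ and $E^\perp$ have infinite rank, we can identify $H$ with $K\otimes\C^k$ so that $E^\perp=1\otimes\hat v$. The cells of $\bP$ other than $E$ are then of the form $A_i\otimes\hat v$. The partition $\tilde\bP=\{A_i\otimes1\}_i$ is compatible with $\bP$, and it is $2\delta$-fine because $A_i\otimes1\le A_i\otimes\hat v+E$. Define $\tilde\bP'$ in the same way. Both are compatible with the partition $\bR$ with cells $R_l=1\otimes\hat u_l$. Finally
\[
R_l\le2E^\perp R_lE^\perp+2ER_lE\le\tfrac2kE^\perp+2E,
\]
so $\bR$ is $4\delta$-fine. The required chain is $\bP,\tilde\bP,\bR,\tilde\bP',\bP'$.

\emph{Case} (b). We show by induction on $n$ that the assertion holds for partitions of any nonzero projection $E$ with $\rho(E)\le2^n\varepsilon$. If $\rho(E)\le\varepsilon$, use the chain $\bP,\{E\},\bP'$. Otherwise split $E$ into halves $S,E-S$ over $\bP$, and into halves $S',E-S'$ over $\bP'$.

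There is an $\varepsilon$-fine partition $\bZ$ of $E$ commuting with both $S$ and $S'$. Indeed, the von Neumann subalgebra of $EME$ generated by $S,S'$ has the form $A_1\oplus(M_2(\C)\otimes A_2)$, with $A_1,A_2$ abelian and possibly zero \cite[Theorem~V.1.41]{T}. If $z$ is the unit of the second summand, then $zMz=M_2(\C)\otimes N$, where $N\supset A_2$ is isomorphic to a corner of $M$. Take maximal abelian subalgebras $B_1\supset A_1$ of $(E-z)M(E-z)$ and $B_2\supset A_2$ of $N$. The abelian algebra $B_1\oplus(1\otimes B_2)$ commutes with $S,S'$ and has no minimal projections. By Lemma~\ref{lem:arcs} it contains the desired $\bZ$.

Refine both $\bP$ and $\bZ$ by $\{S,E-S\}$. The inductive hypothesis, used first below $S$ and then below $E-S$, joins the two refinements. So $\bP$ is joined to $\bZ$, and the same holds for $\bP'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
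Fix $0<\varepsilon<p_1$. We claim that any two $p$-partitions $\bQ,\bQ'$ that are compatible with the same $\varepsilon$-fine partition $\bR=\{R_1,\dots,R_k\}$ are joined by a chain of $p$-partitions.

Splitting $1$ in the proportions $p$ over $\bQ\cup\bR$, and likewise over $\bQ'\cup\bR$, reduces the claim to the case $\bQ\perp\bR$, $\bQ'\perp\bR$. Then
\[
Q_i^l=Q_i'(R_1+\dots+R_l)+Q_i(R_{l+1}+\dots+R_k),\qquad0\le l\le k,
\]
defines $p$-partitions leading from $\bQ$ to $\bQ'$, with $Q_i^{l-1}R_l^\perp=Q_i^lR_l^\perp$. Split $R_l^\perp$ over the projections $Q_i^lR_l^\perp$ into parts of weights $p_1-\rho(R_l),p_2,\dots,p_m$, and add $R_l$ to the first part. The resulting $p$-partition is compatible with $\bQ^{l-1}$ and with $\bQ^l$. This proves the claim.

Every $p$-partition is compatible with some $\varepsilon$-fine partition. For any two compatible $\varepsilon$-fine partitions, splitting gives a $p$-partition compatible with both. The theorem now follows from the claim and Lemma~\ref{lem:fine}.
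\end{proof}

\section{Description of rules}\label{sec:descr}

Fix a rule $\pi$. When $P$ and $P^\perp$ are large, write
\[
f(P)=\pi\big(P\mid\{P,P^\perp\}\big),
\]
and put $f(0)=0$, $f(1)=1$.

We use the exchange operation of \cite{PS1}. Let $V,W$ be projections of the same positive weight. Let $\bP$ be a partition with positive weights such that $\bP\cup\{V,W\}$ is compatible and $V\le P_a$, $W\le P_b$ for some $a\ne b$. Then $T\bP$ denotes the numbered partition in which $P_a$ and $P_b$ are replaced by $P_a-V+W$ and $P_b-W+V$. It has the same weights as $\bP$.

\begin{lem}\label{lem:exchange}
None of the numbers $\pi_i(\bP)-f(P_i)$ changes when $\bP$ is replaced by $T\bP$.
\end{lem}

\begin{proof}
Put $D_i(\bP)=\pi_i(T\bP)-\pi_i(\bP)$. As $a$ and $b$ play the same role, it suffices to prove
\begin{align}
D_i(\bP)&=0\qquad\text{for }i\ne a,b,\label{eq:exA}\\
D_a(\bP)&=f(P_a-V+W)-f(P_a).\label{eq:exB}
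\end{align}
Split $V$ and $W$ into thirds and exchange one pair of thirds at a time. Both equalities telescope, so we may assume that $w=\rho(V)\le\frac13\min(p_a,p_b)$. The distribution
\[
q=\Big(\frac w{p_a},\ \frac w{p_b},\ 1-\frac w{p_a}-\frac w{p_b}\Big)
\]
is then positive. Split $P_a-V$ in the ratio $q_2:q_3$, split $P_b-W$ in the ratio $q_1:q_3$, and split the other cells in the proportions $q$. Collecting the parts, we obtain a $q$-partition $\bQ$ with
\[
\bQ\perp\bP,\qquad P_aQ_1=V,\qquad P_bQ_2=W.
\]
Let $\bR=\bP\cdot\bQ$. On the boolean algebra generated by $\bR$, the exchange is the automorphism that transposes the atoms $V$ and $W$. It preserves weights, hence independence and products. Thus $T\bP\perp T\bQ$, and $T\bP\cdot T\bQ$ is the same set of projections as $\bR$. Now \eqref{eq:rule} gives \eqref{eq:exA}, and also
\begin{equation}\label{eq:exC}
D_a(\bP)=\pi(W\mid\bR)-\pi(V\mid\bR)=D_1(\bQ).
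\end{equation}

At this point \eqref{eq:exA} is proved for all exchanges, with no bound on $w$. Apply it to $\bS\cdot\bQ$, where $S_1=P_a$ and $S_2=P_a^\perp$. It shows that $D_{ij}(\bS\cdot\bQ)=0$ unless $(i,j)$ is $(1,1)$ or $(2,2)$. Taking both marginals by \eqref{eq:rule}, we get
\[
D_1(\bQ)=D_{11}(\bS\cdot\bQ)=D_1(\bS).
\]
Together with \eqref{eq:exC} this is \eqref{eq:exB}.
\end{proof}

By a \textbf{symmetric rule} we mean a map $s$ which assigns to each positive distribution $p$ a distribution $s(p)$ on the same index set, commutes with relabelling of the indices, and satisfies
\[
\sum_js_{ij}(p\otimes q)=s_i(p),\qquad\text{where }p\otimes q=(p_iq_j)_{i,j}.
\]
We extend $s$ to all distributions by giving the zero entries probability zero and otherwise ignoring them.

\begin{lem}\label{lem:split}
There are a bounded hermitian functional $\mu$ on $M$ with $\mu(1)=0$ and a symmetric rule $s$ such that
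\begin{equation}\label{eq:split}
\pi_i(\bP)=\mu(P_i)+s_i(p)
\end{equation}
for every partition $\bP$ with weights $p$.
\end{lem}

\begin{proof}
\emph{Positive weights.} Let $p$ be positive. If $\bP\perp\bQ$ are $p$-partitions, the successive exchanges of $P_iQ_j$ with $P_jQ_i$, for $i<j$, turn $\bP$ into $\bQ$. For any two compatible $p$-partitions, splitting gives a third that is independent of both. By Lemma~\ref{lem:exchange} and Theorem~\ref{thm:conn}, the number $\pi_i(\bP)-f(P_i)$ therefore depends only on $p$ and $i$.

Define $h(t)=\Av_xf(E^1[x,x+t))$ for $0<t\le1$, and $h(0)=0$. Note that $h(1)=1$. On the domain of $f$ put
\[
\m(P)=f(P)-h(\rho(P)).
\]
For some numbers $s_i(p)$ and all $p$-partitions we then have
\begin{equation}\label{eq:splitm}
\pi_i(\bP)=\m(P_i)+s_i(p).
\end{equation}
Divide the circle into arcs $J_i$ of lengths $p_i$, and apply \eqref{eq:splitm} to the partitions $\bP^x=\{E^1(x+J_i)\}_i$. By the definition of $h$, the terms $\m(P^x_i)$ have mean zero. Hence $s_i(p)=\Av_x\pi_i(\bP^x)$, and $s(p)$ is a probability distribution.

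\emph{Cells of weight zero.} Let $Z,P$ be distinct cells of a partition $\bP$, with $\rho(Z)=0$, and let $\bP'$ arise by merging them. Then $\bP'\perp\{Z,Z^\perp\}$, and the product is $\bP$. By \eqref{eq:rule},
\[
\pi(Z\mid\bP)=f(Z),\qquad\pi(P\mid\bP)=\pi(P+Z\mid\bP')-f(Z),
\]
and the other cells have the same probabilities in $\bP$ as in $\bP'$. Apply this to $\{P,Z,(P+Z)^\perp\}$, merging $Z$ once with $P$ and once with the third cell. We get $f(P+Z)=f(P)+f(Z)$, which is trivially true also when $P+Z=1$. Hence $\m(P+Z)=\m(P)+\m(Z)$, while $\m(Z)=f(Z)$. Induction on the number of cells of weight zero now extends \eqref{eq:splitm} to all partitions.

\emph{Linearity.} Summing \eqref{eq:splitm} gives $\sum_i\m(P_i)=0$ for every partition. Consequently $\m(P+Q)=\m(P)+\m(Q)$ whenever $P,Q$ are orthogonal and all three terms are defined. In case (b), $\m$ is already defined on all projections.

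In case (a) we extend it by a device from \cite[Section~3]{PS2}. For $F$ of finite rank choose $Q$ orthogonal to $F$, with $Q$ and $Q^\perp$ large, and put
\[
\m(F)=\m(F+Q)-\m(Q),\qquad\m(F^\perp)=-\m(F).
\]
By additivity, the value does not change if $Q$ is replaced by a large $Q'\le Q$ with $Q-Q'$ large. Given two choices $Q_1,Q_2$, take mutually orthogonal large $Q_1',Q_1''\le Q_1$ and $Q_2',Q_2''\le Q_2$. Then $Q_1,Q_1',Q_1'+Q_2',Q_2',Q_2$ all give the same value, so $\m(F)$ is well defined.

Since $\m(P^\perp)=-\m(P)$ for all $P$, additivity amounts to $\m(A)+\m(B)+\m(C)=0$ for projections with $A+B+C=1$. This is known when all three are large, and it follows from the definition when exactly one has finite rank. If $A$ and $B$ have finite rank, then for suitable $Q$
\[
\m(A)+\m(B)=[\m(A+B+Q)-\m(B+Q)]+[\m(B+Q)-\m(Q)]=-\m(C).
\]

In both cases $\m$ is additive and $|\m|\le2$. Theorem~\ref{thm:BW} extends it to a functional $\mu$, and \eqref{eq:split} holds. Both $\pi$ and $\mu$ satisfy \eqref{eq:rule}, and neither depends on the numbering of the cells. Independent $p$- and $q$-partitions exist for all positive $p,q$. Hence $s$ is a symmetric rule.
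\end{proof}

The next lemma is essentially the theorem of \cite{SSTW} with continuity removed, and the ideas of its proof come from there and from \cite{ST}. We give the argument in the form we need.

\begin{lem}\label{lem:sym}
The symmetric rules are exactly the integrals $\int_Xe^\chi\,\nu(d\chi)$, where $\nu$ is a Radon probability measure. A signed Radon measure on $X$ is determined by the integrals of the functions $\chi\mapsto e^\chi_i(p)$.
\end{lem}

\begin{proof}
Let $\chi\in X$ and let $p$ be positive. The relation $\chi(x/y)\le1$ is total and transitive, so there is an index $a$ with $u_i:=\chi(p_i/p_a)\le1$ for all $i$. If $u_i>0$, then $\chi(p_j/p_i)=u_j/u_i$. If $u_i=0$, then $\chi(p_a/p_i)=\infty$. In both cases $e_i^\chi(p)=u_i/\sum_ju_j$, so $e^\chi(p)$ is a distribution. If $b$ is the corresponding index for $q$, then $(a,b)$ serves for $p\otimes q$, and
\begin{equation}\label{eq:mult}
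e^\chi_{ij}(p\otimes q)=e_i^\chi(p)\,e_j^\chi(q).
\end{equation}
So $e^\chi$ is a symmetric rule. By \eqref{eq:mult}, the functions $\chi\mapsto e_i^\chi(p)$ span a unital subalgebra of $C(X)$. It separates points, and the Stone--Weierstrass theorem gives the second assertion.

The symmetric rules form a compact convex set under pointwise convergence, and the integrals in the statement form a compact convex subset of it. By the Krein--Milman theorem it remains to show that each extreme $s$ equals some $e^\chi$. Fix $q$. For $s_j(q)>0$, the formula $s^j_i(p)=s_{ij}(p\otimes q)/s_j(q)$ defines a symmetric rule, and $s=\sum_js_j(q)s^j$. Extremality gives
\[
s_{ij}(p\otimes q)=s_i(p)s_j(q),
\]
which is trivially true also when $s_j(q)=0$.

Put $r(x)=\big(\frac x{x+1},\frac1{x+1}\big)$ and $\chi(x)=s_1(r(x))/s_2(r(x))$. Then $\chi(1/x)=1/\chi(x)$. For $x=p_j/p_i$ the entries $(i,1)$ and $(j,2)$ of $p\otimes r(x)$ are equal, so $s_i(p)s_1(r(x))=s_j(p)s_2(r(x))$. This means that
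\begin{equation}\label{eq:ratio}
\chi(p_j/p_i)=s_j(p)/s_i(p)\qquad\text{unless }s_i(p)=s_j(p)=0.
\end{equation}
For the entries $(1,1)$ and $(2,2)$ of $r(x)\otimes r(y)$, this reads $\chi(xy)=\chi(x)\chi(y)$ unless $\{\chi(x),\chi(y)\}=\{0,\infty\}$. Thus $\chi\in X$. If $s_i(p)>0$, summing \eqref{eq:ratio} over $j$ gives $e_i^\chi(p)=s_i(p)$. If $s_i(p)=0$, one of the terms in \eqref{eq:escort} is infinite, and $e_i^\chi(p)=0$.
\end{proof}

The functional in \eqref{eq:split} is signed. We next show that its negative part is compensated by the multiple of $\rho$ contained in $s$, with no help from the other $e^\chi$.

\begin{lem}\label{lem:pos}
Let $\mu,s$ be as in Lemma~\ref{lem:split}, and let $c=\inf s_i(p)/p_i$, the infimum being taken over all positive $p$ and all $i$. Then $\omega=\mu+c\rho$ is a positive functional.
\end{lem}

\begin{proof}
Let $P$ be large, with $\rho(P)>0$. Fix a positive $p$ and an index $i$. Choose an integer $N$ with $t=p_i/(N\rho(P))<1$, and let $u$ be the uniform distribution on $N$ points. Since $s$ is a symmetric rule, $s_{i1}(p\otimes u)=s_i(p)/N$. Each projection $E^P[x,x+t)$ has weight $p_i/N$, and its complement is large. Splitting the complement makes it the cell $(i,1)$ of a $(p\otimes u)$-partition. By \eqref{eq:split},
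\[
\mu\big(E^P[x,x+t)\big)+s_i(p)/N\ge0.
\]
Averaging by \eqref{eq:av} and dividing by $t$, we get $\mu(P)+\rho(P)s_i(p)/p_i\ge0$. Hence $\omega(P)\ge0$.

If $P$ and $P^\perp$ are large and $\rho(P)=0$, then $\omega(P)=f(P)\ge0$. This covers all projections in case (b). In case (a), every large projection is a sum of two large projections with large complements, so $\omega\ge0$ on all large projections. For $F$ of finite rank take mutually orthogonal large projections $Q_n\le F^\perp$. As $\omega$ is bounded, $\omega(Q_n)\to0$, and $\omega(F)=\lim\omega(F+Q_n)\ge0$. A bounded functional that is nonnegative on all projections is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By linearity of $\omega$ and Lemma~\ref{lem:sym}, formula \eqref{eq:main} always defines a rule.

Conversely, given a rule, take $\mu,s,c,\omega$ from Lemmas~\ref{lem:split} and~\ref{lem:pos}. Then $\omega(1)=c\in[0,1]$ and
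\[
\pi_i(\bP)=\omega(P_i)+\big(s_i(p)-cp_i\big).
\]
The term in brackets is nonnegative, so it is $1-c$ times a symmetric rule. By Lemma~\ref{lem:sym} it equals $\int e_i^\chi(p)\,\nu(d\chi)$, with $\nu\ge0$ and $\nu(X)=1-c$. It follows that $s_i(p)\ge(c+\nu\{\id\})p_i$, and the definition of $c$ gives $\nu\{\id\}=0$.

Suppose that $(\omega,\nu)$ and $(\omega',\nu')$ give the same rule. Average \eqref{eq:main} over the partitions $\bP^x$ from the proof of Lemma~\ref{lem:split}. By \eqref{eq:av} and Lemma~\ref{lem:sym},
\[
\omega(1)\delta_{\id}+\nu=\omega'(1)\delta_{\id}+\nu'.
\]
Neither $\nu$ nor $\nu'$ charges $\id$, so $\nu=\nu'$. Then $\omega$ and $\omega'$ agree on all cells of partitions. Every projection is a linear combination of such cells, so $\omega=\omega'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $\omega$ be normal, positive, and zero on projections of weight zero. For projections $Y_n$ we then have
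\begin{equation}\label{eq:ac}
\rho(Y_n)\to0\quad\Longrightarrow\quad\omega(Y_n)\to0.
\end{equation}
Indeed, any $\sigma$-weak cluster point $y$ of $(Y_n)$ is positive with $\rho(y)=0$. Its support has weight zero, so $\omega(y)=0$. By \eqref{eq:ac} and dominated convergence, \eqref{eq:cont} defines a continuous rule.

Now let $\pi$ be a continuous rule, written in the form \eqref{eq:main}. We claim that $\omega(Z_n)\to0$ for any projections $Z_1\ge Z_2\ge\cdots$ with $\rho(Z_n)\to0$.

We may assume that $Z_1^\perp$ is large and has positive weight. Discarding initial terms achieves this, except in case (a) when every $Z_n^\perp$ has finite rank. In that case the $Z_n$ are diagonal in a common basis. We then take a diagonal projection $S$ with $S$ and $S^\perp$ large, and treat $Z_nS$ and $Z_nS^\perp$ separately.

Split $Z_1^\perp$ into three parts of positive weight and add $Z_1$ to the first, obtaining a partition $\bP=\{P_1,P_2,P_3\}$. For $n$ large we have $t_n=\rho(Z_n)/\rho(P_2)<1$. If $t_n>0$, then by \eqref{eq:av} there is a projection $W_n=E^{P_2}[x_n,x_n+t_n)$ with $\omega(W_n)\le2t_n$. If $t_n=0$, put $W_n=0$. The partitions
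\[
\bP^n=\{P_1-Z_n+W_n,\ P_2-W_n+Z_n,\ P_3\}
\]
have the same weights as $\bP$, and they converge to $\bP$ as in Definition~\ref{df:cont}. Thus $\omega(W_n)-\omega(Z_n)=\pi_1(\bP^n)-\pi_1(\bP)\to0$, which proves the claim.

Constant sequences $Z_n$ show that $\omega$ vanishes on projections of weight zero. If $F$ is the sum of an orthogonal family of projections, there are increasing finite partial sums $F_n$ with $\rho(F-F_n)\to0$, so $\omega(F_n)\to\omega(F)$. Hence $\omega$ is completely additive, that is, normal.

Apply \eqref{eq:ac} and the continuity of $\pi$ to partitions made of three projections $E^1(J_i)$. We find that $p\mapsto\int e_2^\chi(p)\,\nu(d\chi)$ is continuous on positive distributions with three entries. For $p$ proportional to $(1/x,1,x)$ this gives
\[
\int_X\Big(\frac13-\frac1{\chi(x)+1+1/\chi(x)}\Big)\,\nu(d\chi)\longrightarrow0\qquad\text{as }x\to1.
\]
The integrand is a nonnegative continuous function of $\chi(x)\in[0,\infty]$ that vanishes only at $1$. So $\chi(x)\to1$ in $\nu$-measure as $x\to1$.

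If $\chi(2)\in\{0,\infty\}$, then $\chi(2^{1/n})=\chi(2)$ for all $n$, so such $\chi$ form a $\nu$-null set. For the other $\chi$ put $\alpha(\chi)=\log_2\chi(2)$. Then $\chi(x)=\chi(2^{-r}x)\,2^{r\alpha(\chi)}$ for rational $r$. Letting $r\to\log_2x$, we obtain $\chi(x)=x^{\alpha(\chi)}$ almost everywhere, for each fixed $x$. Each $e^\chi_i(p)$ involves only finitely many values of $\chi$. Therefore \eqref{eq:cont} holds with the image $\tilde\nu$ of $\nu$ under $\alpha$.

The image of $\tilde\nu$ under the continuous injection $\alpha\mapsto x^\alpha$ of $\R$ into $X$ is a Radon measure, and by Lemma~\ref{lem:sym} it equals $\nu$. So $\tilde\nu\{1\}=0$. Uniqueness follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crr:seven}]
Use \eqref{eq:cont}. The functional $\omega$ contributes nothing to $d_i$, and every power rule is uniform on $\bR$. Since $\bP$ has weights $\frac17(1,2,4)$ and $4\cdot1-4\cdot2+4=0$,
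\[
4d_1-4d_2+d_3=\int_\R\frac{(2^\alpha-2)^2}{1+2^\alpha+4^\alpha}\,\nu(d\alpha).
\]
The integrand is positive for $\alpha\ne1$. So the integral vanishes only when $\nu=0$, and then $\pi$ is the Born rule of $\omega$. Conversely, a Born rule has all $d_i=0$.
\end{proof}

\section{Remarks and comparisons}\label{sec:remarks}

\subsection{Remarks on continuity}

For the informations of \cite{PS2} it is enough to assume continuity on two-element partitions. Rules behave differently.

\begin{rmk}
Theorem~\ref{thm:cont} fails if two-element partitions are used in Definition~\ref{df:cont}.
\end{rmk}

Take any $\chi\in X$ that is not a power function, for instance $\chi(x)=\lim_{\alpha\to\infty}x^\alpha$. The rule $\frac12(e^\chi+e^{1/\chi})$ equals $(\frac12,\frac12)$ on every two-element partition with positive weights. By the uniqueness in Theorem~\ref{thm:main}, it is not of the form \eqref{eq:cont}.

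Without any continuity, the Born rules can still be singled out by an inequality.

\begin{crr}
In cases {\rm(a)} and {\rm(b)}, let a rule satisfy $\pi(P\mid\bP)\le\varphi(P)$ for some positive functional $\varphi$ and all $\bP$, $P\in\bP$. Then it is a Born rule.
\end{crr}

\begin{proof}
The difference $\varphi-\pi$ is a nonnegative multiple of a rule. Adding the representations \eqref{eq:main} of $\pi$ and $\varphi-\pi$ gives a representation of $\varphi$. By uniqueness, the two positive measures have sum zero.
\end{proof}

\subsection{Partitions with projections of finite rank}

In case (a) one cannot simply admit all nonzero projections as cells. Let $\rho$ be faithful and let $E$ have rank one. Then $\{E,E^\perp\}$ is independent only of $\{1\}$, and it is not a product of two nontrivial partitions. So \eqref{eq:rule} leaves its probabilities entirely free.

For the trace in finite dimension, the strength of \eqref{eq:rule} on orthonormal bases depends on the arithmetic of the dimension.

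\begin{thm}\label{thm:finite}
Let $n\ge2$ and let $\rho$ be the normalised trace on $M_n(\C)$. Define rules as before, with all nonzero projections counted as large. The following are equivalent:
\begin{enumerate}
\item[(i)] every rule agrees with some Born rule on all partitions into projections of rank one;
\item[(ii)] $n$ is composite and $n\ne4$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (ii), and write $n=ab$ with $a\ge2$, $b\ge3$. Then $a<n-2$. Let $\bE=\{E_1,\dots,E_n\}$ and $\bE'$ be rank-one partitions that differ only in their first two cells. For $i\ge3$ put $D_i=\pi(E_i\mid\bE')-\pi(E_i\mid\bE)$.

Given an $a$-element set $S\subset\{3,\dots,n\}$, arrange the indices in $b$ rows of length $a$, so that $S$ is one row and $1,2$ lie together in another. The row sums and the column sums of the $E_i$ form independent partitions with product $\bE$. The same holds for $\bE'$, with the same row sums. By \eqref{eq:rule}, $\sum_{i\in S}D_i=0$. Since $S$ is arbitrary and $a<n-2$, all $D_i$ are equal, and hence zero.

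Any two orthonormal bases containing a given vector are linked by unitary changes of two other vectors at a time (Givens reduction, used in this way in \cite{R}). So $\pi(E\mid\bE)$ depends only on $E$. It is thus a nonnegative frame function of weight one in dimension $n\ge3$. By Gleason's theorem \cite{G} it is given by a state, which is (i).

For the converse, note that cells $P,Q$ of independent partitions satisfy
\[
n\operatorname{rank}(PQ)=\operatorname{rank}P\cdot\operatorname{rank}Q.
\]
If $n$ is prime, one of the partitions must be $\{1\}$. Then \eqref{eq:rule} is void and (i) fails.

If $n=4$, a nontrivial independent pair consists of two partitions with ranks $(2,2)$. Fix a projection $P_0$ of rank two. Put $g(P_0)=\frac12$, $g(P_0^\perp)=-\frac12$, and $g=0$ on all other projections of rank two. For $P$ of rank two and for rank-one partitions $\bE$ define
\[
\pi\big(P\mid\{P,P^\perp\}\big)=\tfrac12+g(P),\qquad
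\pi(E_i\mid\bE)=\tfrac14+\tfrac12\sum_{j\ne i}g(E_i+E_j),
\]
and use $\rho$ on the remaining partitions. At most one term of the sum is nonzero, so these numbers are nonnegative. From $g(P^\perp)=-g(P)$ we get
\[
\pi(E_i\mid\bE)+\pi(E_j\mid\bE)=\tfrac12+g(E_i+E_j)\qquad(i\ne j).
\]
Hence $\pi$ is a rule. It is uniform on a dense set of bases but not on all of them, so (i) fails.
\end{proof}

\subsection{Rules and quantum information}

In \cite[Section~4.5]{PS2} a particular additive information is interpreted as the average of $\log(1/\rho(P_i))$ with respect to a second state. Condition \eqref{eq:rule} is the property of the average that makes this work. A continuous rule gives probability zero to cells of weight zero, and
\[
I_\pi(\bP)=\sum_{i:\,p_i>0}\pi(P_i\mid\bP)\log\frac1{p_i}
\]
satisfies $I_\pi(\bP\cdot\bQ)=I_\pi(\bP)+I_\pi(\bQ)$ for $\bP\perp\bQ$. Theorem~\ref{thm:cont} lists all informations that arise in this way:
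\[
I_\pi(\bP)=\sum_i\omega(P_i)\log\frac1{p_i}+\int_\R\frac{\sum_ip_i^\alpha\log(1/p_i)}{\sum_ip_i^\alpha}\,\nu(d\alpha),
\]
with sums over $p_i>0$. The integrands are the entropies of Acz\'el and Dar\'oczy \cite{AD}. In case (a), the role of the trace-zero operator of \cite[Theorem~1]{PS2} is played by the density of $\omega(1)\rho-\omega$.

\subsection{A comparison with earlier results}

In the classical theory, condition \eqref{eq:rule} corresponds to the independence of irrelevant decisions of \cite{SSTW}, with $\log p_i$ as the payoff of an action. The main theorem there assumes continuity, and that actions with equal payoffs are chosen with equal probabilities. The latter assumption excludes every Born rule except $\rho$ itself. Theorem~\ref{thm:main} assumes neither. For $M=L^\infty[0,1]$ it says that a rule can tell events of equal weight apart only through a positive finitely additive measure.

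In quantum theory, power rules are familiar as contextual alternatives to the Born rule; see \cite{A}, \cite{MGM}, \cite{R}. Several weakenings of Gleason's hypothesis have also been studied. Montina and Wolf \cite{MW} impose it only locally in the space of measurements. Frembs and D\"oring \cite{FD} consider product measurements for a fixed decomposition into two subsystems. Rubin \cite{R} considers probabilities indexed by a projection and its context, and requires consistency under all refinements, or invariance under all unitaries that act trivially on the range of the projection. Under these conditions the power rules with $\alpha\ne1$ are in general excluded. Physical independence admits them all, and Theorem~\ref{thm:cont} shows that, in cases (a) and (b), their mixtures account for all the contextuality a continuous rule can have. We know of no earlier description of this kind.

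\end{document}
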